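# The asymptotic price of stability in stochastic economic MPC with parameter-varying storage functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dissipation inequality with a parameter-varying storage function can force an economic model predictive control (EMPC) loop to be stable. This paper determines the average performance lost by doing so under persistent disturbances. We consider Lipschitz plants with $n$ states, no hard constraints, and additive i.i.d. noise with a positive density and finite moments. The inequality encodes a strictly achievable $\ell_2$-gain and must hold for every disturbance sequence. The storage is bounded by $K\max\{|x|^q,|x|^2\}$, so that $q=0$ enforces convergence and $0<q\le2$ also enforces Lyapunov stability.

For every continuous cost of quadratic growth, the best average cost tends, as $K\to\infty$, to the value of a problem in which the gain is constrained only on average. Suppose that the solution of this problem is regular to second order and violates the worst-case gain. Then parameter-independent storage functions lose a fixed amount, however large $K$ is. If the average constraint is active, the least loss over all causal controllers is $(\Lambda+o(1))K^{-2n/(n+3q)}$, where $\Lambda$ is the lowest eigenvalue of an explicit one-dimensional Schrödinger operator. A horizon-one EMPC controller with a backup feedback approaches this constant. If the constraint is inactive and $q>0$, the least loss has order $K^{-n/q}$.

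## 1 Introduction

Economic model predictive control optimises a cost that need not be positive definite with respect to the desired steady-state. Its stability theory rests on strict dissipativity [1], which fails whenever oscillations are more profitable than steady operation. Convergence can then be imposed by regularising the cost or by adding average constraints [2,3].

Dong, Angeli and Strbac [4] proposed to impose a dissipation inequality as a constraint, with the parameters of the storage function chosen on-line. They proved convergence for compact parameter sets, and asymptotic stability when all storage functions vanish at the steady-state. Their simulations suggest that larger parameter sets improve performance, and that varying parameters outperform fixed ones. This raises three questions:

1. Is parameter variation necessary, or would a well-chosen fixed storage function do equally well?
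2. What is the best performance for a parameter set of given size?
3. How much more does Lyapunov stability cost than convergence?

Without disturbances, all convergent loops have the same asymptotic average cost. We therefore pose these questions for a disturbed plant. The dissipation inequality must hold for every disturbance, while performance is averaged over random disturbances.

Several ingredients are known in other settings. Chen and Scherer [5] carry unused dissipation forward in moving horizon $H_\infty$ control. Mixed $H_2/H_\infty$ control combines an average objective with a worst-case gain over linear time-invariant controllers; see [6] and its references. For finite-state models, alternation between an average-optimal strategy and a safe one is used in [7,8], which are the closest antecedents of our Theorem 1. Inverse-square laws, up to logarithms, occur for buffers and batteries [9,10]. Drift control of a diffusion on an interval is studied in [11], and the link between ergodic control and principal eigenvalues is classical [12].

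The new feature here is that Lyapunov stability makes the capacity of the storage depend on the state. Stored dissipation is destroyed whenever the noise brings the plant close to its steady-state. To our knowledge, the resulting laws have not appeared before.

For unconstrained Lipschitz plants with additive noise and a strictly achievable gain (Assumptions 1 and 2), the contributions are as follows.

- For every continuous cost of quadratic growth, the worst-case requirement costs no more than a single average constraint in the limit of a large parameter bound $K$ (Theorem 1).
- Suppose that the average-constrained optimum is regular and violates the worst-case gain (Assumptions 3 and 4). Then fixed storage functions and static feedbacks stay a fixed distance from this limit (Theorem 2).
- Under the same assumptions and with an active average constraint, the optimal loss is $(\Lambda+o(1))K^{-2n/(n+3q)}$, where $q$ is the order to which the storage vanishes at the steady-state. This is the main result (Theorem 3). The lower bound covers all causal controllers, and hence all prediction horizons.
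- With an inactive average constraint and $q>0$, the optimal loss has order $K^{-n/q}$ (Theorem 4).

Section 2 gives the setup. Section 3 formulates the controller and proves recursive feasibility. Section 4 treats stability and performance, Section 5 gives examples, and Section 6 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm and $[y]_+=\max\{y,0\}$. A superscript $+$ marks a successor, and a subscript $t$ marks evaluation along the closed loop. The positive constants $c,C$ may change from line to line. They do not depend on $K$ or $t$.

## 2 Preliminaries

### 2.1 Problem description

Consider the system
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad x_t,w_t\in\mathbb R^n,\quad u_t\in\mathbb R^{n_u},\tag{1}$$
whose desired steady-state is the origin. The economic stage cost is $\ell$, and $\rho$ measures the deviation from the origin.

**Assumption 1.** The map $f$ is globally Lipschitz and $f(0,0)=0$. The functions $\ell,\rho$ are continuous, with
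$$|\ell(x,u)|\le C(1+|x|^2+|u|^2),\qquad c(|x|^2+|u|^2)\le\rho(x,u)\le C(|x|^2+|u|^2).$$
In all expectations, the $w_t$ are i.i.d. with finite moments of all orders and a bounded, continuous, strictly positive density $p$.

Fix $\gamma>0$ and $q\in[0,2]$. With the convention $|x|^0=1$, define
$$s(x,u,w)=\gamma^2|w|^2-\rho(x,u),\qquad \sigma=\gamma^2\,\mathbb E|w|^2,\qquad \alpha(x)=\max\{|x|^q,|x|^2\}.$$
A controller chooses $u_t$ measurably from $x_0,\dots,x_t$ and possibly an independent random seed.

**Definition 1.** A controller is *$K$-admissible* if, for every initial state, seed and disturbance sequence,
$$\sum_{i=j}^{t}\rho(x_i,u_i)\le K\alpha(x_j)+\gamma^2\sum_{i=j}^{t}|w_i|^2\qquad\text{for all }0\le j\le t.\tag{2}$$

For an arbitrary fixed initial state, let
$$J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\ell(x_t,u_t),$$
and let $J_K$ be the infimum of $J$ over $K$-admissible controllers.

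Let $\mathcal M$ be the set of laws of pairs $(x,u)$ for which $f(x,u)+w$ has the same law as $x$, with $w$ independent of $(x,u)$. The benchmark for $J_K$ is the average-constrained problem
$$J_{\rm av}=\inf\Big\{\int\ell\,dm:\ m\in\mathcal M,\ \int\rho\,dm\le\sigma\Big\}.\tag{3}$$

Put $d=n/q$. Since $p$ is bounded,
$$\sup_y\ \mathbb P\big(K\alpha(y+w)<B\big)\le C(B/K)^d,\qquad 0<B<K.\tag{4}$$
For $q=0$ this probability vanishes, and the $d$-th power of a number in $(0,1)$ is read as zero.

### 2.2 Controlled dissipativity property

We use the storage function $\lambda(\theta,x)=\theta\alpha(x)$ with $\theta\in[0,K]$, and write $z_t=\lambda(\theta_t,x_t)$. One scalar parameter entails no loss of generality.

**Lemma 1.** A controller is $K$-admissible if and only if there is a causal sequence $z_t$ such that, for all disturbance sequences,
$$0\le z_t\le K\alpha(x_t),\qquad z_{t+1}\le z_t+s_t.\tag{5}$$

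*Proof.* Summing (5) gives (2). Conversely, set $z_0=K\alpha(x_0)$ and
$$z_{t+1}=\min\{z_t+s_t,\ K\alpha(x_{t+1})\}.\tag{6}$$
Then $z_t=\min_{j\le t}\big(K\alpha(x_j)+\sum_{i=j}^{t-1}s_i\big)$, which is nonnegative by (2). ∎

We say that *the cap binds* when the second term in (6) is strictly smaller than the first.

**Remark 1.** Any family of storage functions with values in $[0,K\alpha(x)]$ produces a sequence (5), so our lower bounds apply to every such parametrisation. The supply rate $s$ differs from the one in [4], which contains the economic cost. Inequality (5) is the disturbed counterpart of the estimate obtained there for the rotated value function. The choice $q>0$ corresponds to the condition $\lambda(\theta,x^s)=0$ of [4].

The next assumption says that the gain $\gamma$ is strictly achievable.

**Assumption 2.** There are $\delta>0$, a measurable backup feedback $\kappa_f$, and a function $V\ge0$ with $V(0)=0$ and $\sqrt V$ Lipschitz, such that for all $x,w$,
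$$V(f(x,\kappa_f(x))+w)-V(x)\le s(x,\kappa_f(x),w)-\delta|w|^2.\tag{7}$$

Setting $w=0$ gives $\rho(x,\kappa_f(x))\le V(x)\le C|x|^2$, so $|\kappa_f(x)|\le C|x|$. Setting $x=0$ then gives $\delta<\gamma^2$.

### 2.3 Regularity of the average-constrained problem

Theorems 2–4 need second-order regularity and strict complementarity for problem (3).

**Assumption 3.** There are $J^*\in\mathbb R$, a multiplier $\mu\ge0$ and a slack $\beta\ge0$, with exactly one of $\mu,\beta$ equal to zero. There are also a continuous feedback $\kappa$ of at most linear growth and continuous functions $h,k$ of at most quadratic growth. With
$$\begin{aligned}a(x,u)&=\ell(x,u)-J^*+\mu(\rho(x,u)-\sigma)+\mathbb E\,h(f(x,u)+w)-h(x),\\ b(x,u)&=\rho(x,u)-\sigma+\beta+\mathbb E\,k(f(x,u)+w)-k(x),\end{aligned}$$
the following hold.

(i) $W(f(x,\kappa(x)))\le\tau W(x)+C$ for some $\tau\in(0,1)$ and some Lipschitz $W$ with $W(x)\ge c|x|$.

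(ii) $a(x,\kappa(x))=b(x,\kappa(x))=0$ and $a(x,u)\ge c|u-\kappa(x)|^2$.

(iii) The first two derivatives of $a,b$ in $u$ exist and are jointly continuous, and the second derivatives are bounded. If $\mu>0$, then $g(x)=\nabla_ub(x,\kappa(x))$ is not identically zero.

Thus $h$ solves the Bellman equation of the Lagrangian, $a$ is the rotated stage cost, and $k$ solves the Poisson equation for $\rho$. We call the average constraint *active* if $\mu>0$ and *inactive* if $\beta>0$.

The last assumption says that $\kappa$ does not already have gain $\gamma$.

**Assumption 4.** There are states $x^1,\dots,x^l,x^{l+1}=x^1$ with
$$\sum_{i=1}^l s\big(x^i,\kappa(x^i),x^{i+1}-f(x^i,\kappa(x^i))\big)<0.$$

By (i), every input satisfies
$$W(x^+)\le\tau W(x)+C(1+|w|+|u-\kappa(x)|).\tag{8}$$
Hence the closed loop under $\kappa$ has an invariant law $m^*$ with moments of all orders. This law is unique because $p>0$. Its density is continuous and positive, with value
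$$p_0=\int p(-f(x,\kappa(x)))\,m^*(dx)$$
at the origin. Integrating $a$ and $b$ shows that $J^*=J_{\rm av}$, and that $\kappa$ attains this value.

The variable
$$\xi(x,u,w)=\gamma^2|w|^2-\sigma-k(f(x,u)+w)+\mathbb E\,k(f(x,u)+w)$$
has zero mean for each $(x,u)$, and
$$s-k(x^+)+k(x)=\beta-b+\xi.\tag{9}$$
Let $H(x)=\nabla_u^2a(x,\kappa(x))$ and define
$$\iota(x)=g(x)^\top H(x)^{-1}g(x),\qquad I=\int\iota\,dm^*,\qquad v=\int\mathbb E\,\xi(x,\kappa(x),w)^2\,m^*(dx).$$
In the active case $I>0$ by (iii). Under Assumption 4 we then also have $v>0$. Otherwise $\xi(x,\kappa(x),w)$ would vanish identically, and by (9) every cycle would have zero supply.

For $q>0$ put
$$\mathcal Y=(0,\infty),\qquad U(Y)=p_0\int_{\mathbb R^n}[Y-|y|^q]_+\,dy=\frac{q\,\Omega_n\,p_0}{n+q}\,Y^{1+n/q},$$
where $\Omega_n$ is the volume of the unit ball. For $q=0$ put $\mathcal Y=(0,1)$ and $U=0$. In the active case define
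$$\mathcal E(\psi)=\int_{\mathcal Y}\Big(\frac{v^2}{2I}\psi'^2+\mu U\psi^2\Big)dY,\qquad \Lambda=\inf\Big\{\mathcal E(\psi):\psi\in H^1_0(\mathcal Y),\ \int\psi^2=1\Big\}.\tag{10}$$
So $\Lambda>0$ is the lowest Dirichlet eigenvalue of $-\frac{v^2}{2I}\frac{d^2}{dY^2}+\mu U$ on $\mathcal Y$. For $q=0$ it equals $\pi^2v^2/(2I)$.

**Lemma 2.** Under Assumptions 1 and 3, $|g(x)|\le C(1+|x|)$. For all small $|\varepsilon|$, every minimiser $u$ of $a(x,\cdot)+\varepsilon b(x,\cdot)$ satisfies
$$|u-\kappa(x)|\le C|\varepsilon||g|,\quad a\le C\varepsilon^2|g|^2,\quad |b|\le C|\varepsilon||g|^2,\quad \varepsilon b\le-c\,\varepsilon^2|g|^2.$$
As $\varepsilon\to0$, we have $a/\varepsilon^2\to\iota/2$ and $b/\varepsilon\to-\iota$, locally uniformly in $x$.

*Proof.* With $e=u-\kappa(x)$, we have $c|e|^2\le a\le C|e|^2$ and $|b-g^\top e|\le C|e|^2$. Taking $e$ parallel to $g$ with $|e|=1+|x|$, and using the quadratic growth of $b$, gives the bound on $g$.

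For small $|\varepsilon|$ the objective is at least $c|e|^2-|\varepsilon||g||e|$. When $e$ is a suitably small fixed multiple of $-\varepsilon g$, it is at most $-c\varepsilon^2|g|^2$. The four estimates follow. Stationarity gives $(H+o(1))e=-\varepsilon(g+o(1))$, which yields the limits. ∎

## 3 Economic MPC with dissipation constraints

### 3.1 Algorithm formulation

Choose $e>0$ with $(1+e)(\gamma^2-\delta)=\gamma^2$. Since $f$ and $\sqrt V$ are Lipschitz, (7) gives
$$V(f(x,u)+w)\le(1+e)V(f(x,\kappa_f(x))+w)+C|u-\kappa_f(x)|^2\le\gamma^2|w|^2+C(|x|^2+|u|^2).$$
Hence there is $C_0$ such that $V(x)\le C_0|x|^2$ and
$$z\ge C_0(|x|^2+|u|^2)\quad\Longrightarrow\quad z+s(x,u,w)\ge V(f(x,u)+w)\ \text{ for all }w.\tag{11}$$
An input satisfying the left-hand inequality is called *safe*. From now on $K\ge2C_0$.

All controllers constructed below start from $z_0=V(x_0)$ and update $z$ by (6). They alternate between two phases, beginning with the first.

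- A *recharge to level $B$* applies $\kappa_f$ until $|x|\le L$ and $z\ge V(x)+B$. It then lowers $z$ to $V(x)+B$. The constant $L$ is fixed in Lemma 3.
- A *run* pursues the economic objective until a stopping rule ends it.

The runs of the EMPC controller, which is designed for the active case, are specified by a number $\eta\in(0,1)$ and a *profile* $\psi$. A profile is a smooth positive function on an interval $(0,\bar Y)$, with $\bar Y\in\mathcal Y$ and $\int\psi^2=1$. Near each end it is proportional to $D(Y)^N$, where $D(Y)=\min\{Y,\bar Y-Y\}$. The exponent $N\ge1$ depends only on the problem data and is fixed in Section 4.3. Define
$$R=K^{n/(n+3q)},\qquad Y_t=\frac{z_t-k(x_t)}R,\qquad \varepsilon_t=\frac{v}{IR}\,\frac{\psi'(Y_t)}{\psi(Y_t)}.\tag{12}$$
For $q>0$ this choice gives $(R/K)^d=R^{-3}$.

The controller recharges to level $B=R\bar Y/4$. During a run it applies a measurably selected solution of
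$$\begin{aligned}\min_u\quad&\ell(x_t,u)+(\mu+\varepsilon_t)\rho(x_t,u)+\mathbb E\,(h+\varepsilon_tk)(f(x_t,u)+w)\\ \text{s.t.}\quad&\text{for every }w\text{ there is }\theta^+\in[0,K]\text{ such that, with }x^+=f(x_t,u)+w,\\&V(x^+)\le\lambda(\theta^+,x^+)\le\lambda(\theta_t,x_t)+s(x_t,u,w).\end{aligned}\tag{13}$$
Up to terms independent of $u$, the objective is $a+\varepsilon_tb$. The storage parameter therefore sets the price of deviations.

Write $\Delta_t=\xi_t-b_t$ and $\tilde Y_t=Y_t+\Delta_t/R$. By (9), $\tilde Y_t$ is the successor of $Y_t$ before the cap is applied. The step from $t$ to $t+1$ ends the run if one of the following occurs:
$$\text{(E1) }\ |w_t|>R^{1/20},\qquad\text{(E2) }\ K\alpha(x_{t+1})<\eta R,\qquad\text{(E3) }\ D(\tilde Y_t)<R^{-1/2}.$$

### 3.2 Recursive feasibility

**Proposition 1.** Under Assumptions 1 and 2, a controller of the above form is $K$-admissible if each of its inputs is safe or equals $\kappa_f(x)$. If Assumptions 3 and 4 also hold, $\mu>0$ and $K$ is large, the EMPC controller has this property. Problem (13) is then feasible throughout every run, for every disturbance sequence.

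*Proof.* By (7), (11) and $V\le K\alpha$, the inequality $z_t\ge V(x_t)$ is preserved. Thus (5) holds and Lemma 1 applies.

For the EMPC controller we claim that, throughout a run,
$$D(Y_t)\ge R^{-1/2},\qquad |x_t|+|u_t|\le CR^{1/20}.\tag{14}$$
A run starts with $|x|\le L$ and $Y=\bar Y/4+O(1/R)$. As long as $D(Y_t)\ge R^{-1/2}$, we have $\varepsilon_t=O(R^{-1/2})$. By Lemma 2 and (8), the unconstrained minimisers in (13) then satisfy, for large $K$,
$$|u-\kappa(x)|\le1+|x|,\qquad W(x^+)\le\tfrac{1+\tau}2W(x)+C(1+|w|).\tag{15}$$
This preserves the second bound in (14) until (E1) occurs. Since $z_t\ge\sqrt R-CR^{1/10}$, these minimisers are safe. By (11) they are feasible, so they are exactly the solutions of (13).

If the run continues and the cap does not bind, then $Y_{t+1}=\tilde Y_t$. If it continues and the cap binds, then $K\alpha(x_{t+1})\le R\bar Y+CR^{1/10}<K$. This is impossible for $q=0$. For $q>0$ it gives
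$$|x_{t+1}|\le1,\qquad \eta/2\le Y_{t+1}\le\tilde Y_t.\tag{16}$$
In either case the first bound in (14) is preserved. ∎

The cost of a recharge is proportional to its level.

**Lemma 3.** Under Assumptions 1 and 2 there are $L,c_1,C>0$ with the following property. If $1\le B<K/4$ and $B(4B/K)^d\le c_1$, then the duration $\zeta_f$ of a recharge to level $B$, started from any $z_0\ge V(x_0)$, satisfies
$$\mathbb E\sum_{t<\zeta_f}(1+|x_t|^2)\le C(B+|x_0|^2).$$

*Proof.* Let $\Gamma=[B+1+V(x)-z]_+\le B+1$ and $c_2=\mathbb E\min\{1,\delta|w|^2\}$. If the cap does not bind, (7) gives $\Gamma^+\le[\Gamma-\delta|w|^2]_+$. If it binds, then $z^+-V(x^+)\ge K\alpha(x^+)/2$, so $\Gamma^+=0$ unless $K\alpha(x^+)<4B$. For small $c_1$, (4) and (7) therefore give
$$\mathbb E\,\Gamma^+\le\Gamma-c_2\mathbf 1\{\Gamma>1\}+c_2/2,\qquad \mathbb E\,V(x^+)\le V(x)+\sigma-c|x|^2.$$
The drift of $V+2(\sigma+c)\Gamma/c_2$ is thus at most $-c(1+|x|^2)$ when $\Gamma>1$, and at most $2\sigma+c-c|x|^2$ otherwise. For large $L$ it is at most $-\frac c2(1+|x|^2)$ at all times before $\zeta_f$. Summing up to $\zeta_f$ proves the claim. ∎

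For large $K$, the level $B=R\bar Y/4$ satisfies the hypotheses of Lemma 3, and so does any fixed $B\ge1$.

## 4 Closed-loop analysis and performance

### 4.1 Convergence and stability analysis

**Proposition 2.** Let Assumption 1 hold and let a controller be $K$-admissible. Without disturbances, $x_t\to0$. If $q>0$, the origin is input-to-state stable, and hence globally asymptotically stable, uniformly in the initial time. If $q=2$, the stability is exponential. For fixed $K$, all moments of $x_t,u_t,z_t$ are bounded in $t$.

*Proof.* Convergence follows from (2). Since $u_t$ and $z_t$ do not depend on $w_t$, we may put $w_t=0$ in (5) and obtain $\rho_t\le z_t$. Hence
$$c(|x_t|^2+|u_t|^2)\le z_t\le K\alpha(x_t),\qquad z_{t+1}-z_t\le-c|x_t|^2+\gamma^2|w_t|^2.$$
For $q>0$ these are the inequalities of an ISS-Lyapunov function, with quadratic bounds if $q=2$. Since $\alpha\le1+|x|^2$, they also give $z_{t+1}\le(1-c/K)z_t+c+\gamma^2|w_t|^2$, which bounds the moments. ∎

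Given an admissible controller, let $\langle X\rangle$ be the limit of $T^{-1}\sum_{t<T}\mathbb EX_t$ along a free ultrafilter, chosen so that $\langle\ell\rangle=J$. This average is linear and monotone. It satisfies $\langle X^+\rangle=\langle X\rangle$ whenever $\mathbb E|X_t|$ is bounded. The *frequency* of an event is the average of its indicator. By tightness, the averages of bounded continuous functions of $(x,u,z)$ define a probability law, which we call the averaged law.

By (2), $\langle\rho\rangle\le\sigma$. Hence $(x,u)$ lies in a fixed compact set with frequency at least $1/2$. As $p$ is continuous and positive, for Borel subsets $A$ of any fixed ball we get
$$\langle\mathbf 1\{x\in A\}\rangle\ge c\,\mathrm{vol}(A),\tag{17}$$
with $c$ independent of the controller and of $K$.

Let $\omega_t=z_t+s_t-z_{t+1}\ge0$ be the discarded storage. Then $\langle\omega\rangle=\sigma-\langle\rho\rangle$. Under Assumption 3, averaging the definition of $a$ gives
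$$J-J^*=\langle a\rangle+\mu\langle\omega\rangle.\tag{18}$$

### 4.2 Asymptotic performance evaluation

**Lemma 4.** Under Assumptions 1 and 2 there is $C_1$ with the following property. Let $B$ be as in Lemma 3 and let $|\hat J-J_{\rm av}|\le1$. Suppose a run uses only safe or backup inputs, has duration $1\le\zeta\le T$ for a fixed $T$, and satisfies
$$\mathbb E\Big[\sum_{t<\zeta}(\ell_t-\hat J)+C_1(B+|x_\zeta|^2)\Big]\le0\tag{19}$$
whenever $|x_0|\le L$ and $z_0=V(x_0)+B$. Then $J_K\le\hat J$.

*Proof.* Alternate runs and recharges. By Lemma 3, $C_1$ can be chosen so that each cycle, consisting of a run and the next recharge, has a nonpositive conditional expected sum of $\ell_t-\hat J$. Sum over the cycles begun before a time $T'$. By Lemma 3 and Proposition 2, the initial recharge and the part of the last cycle after $T'$ contribute an expectation bounded independently of $T'$. Divide by $T'$ and let $T'\to\infty$. ∎

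**Theorem 1.** Under Assumptions 1 and 2, $J_K$ decreases to $J_{\rm av}$ as $K\to\infty$.

*Proof.* Monotonicity is clear. For an admissible controller, the averaged law $m$ of $(x,u)$ belongs to $\mathcal M$. By Proposition 2, $\int\rho\,dm\le\sigma$ and $\int\ell\,dm=J$. Thus $J_K\ge J_{\rm av}$.

The same argument, applied to $\kappa_f$ with $\gamma^2-\delta$ in place of $\gamma^2$, gives a strictly feasible point of (3). In particular, $J_{\rm av}$ is finite. Given $\hat J\in(J_{\rm av},J_{\rm av}+1)$, a convex combination provides $m\in\mathcal M$ with
$$\int\rho\,dm<\sigma,\qquad \bar\ell:=\int\ell\,dm<\hat J.$$

Consider the following run. Apply $\kappa_f$ once, and stop if $|x_1|>1$. Otherwise draw $u_t$ from the conditional law $m(du\,|\,x_t)$ for $t\ge1$. Stop, without applying the draw, when it is unsafe or when $t=T$.

Without stopping, this feedback has a stationary version with marginal $m$. That version is ergodic, since all transition densities are positive. On $\{|x_1|\le1\}$, the law of our process from time 1 has a density between $c$ and $C$ with respect to the stationary law, uniformly in $|x_0|\le L$.

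First ignore the cap, so that $z_1\ge B$. Under the stationary law, almost surely,
$$\frac1t\sum_{i=1}^ts_i\to\sigma-\int\rho\,dm>0,\qquad \frac{|x_t|^2+|u_t|^2}t\to0.$$
Hence we can fix $B$ so that, with probability at least $c$, we have $|x_1|\le1$ and no draw is ever unsafe. Under the stationary law we also have
$$\mathbb E\max_{t\le T}\Big|\sum_{i=1}^t(\ell_i-\bar\ell)\Big|+\mathbb E\max_{1\le t\le T}|x_t|^2=o(T).$$
Indeed, after division by $T$ both maxima tend to zero almost surely, and both are dominated by uniformly integrable ergodic averages. The left side of (19) is therefore at most $-c(\hat J-\bar\ell)T+o(T)+CB$. Fix $T$ so that it is at most $-1$.

The cap can change this run only if $|x_1|\le1$ and $K\alpha(x_t)<z_0+\gamma^2\sum_{i<T}|w_i|^2$ for some $1\le t\le T$. By (4), the probability of this event tends to zero as $K\to\infty$, uniformly in $x_0$. The integrands in (19) are uniformly integrable, by the comparison with the stationary law. So (19) holds for large $K$, and Lemma 4 applies. ∎

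In contrast, a storage function without a varying parameter cannot approach this limit.

**Theorem 2.** Under Assumptions 1–4 there is $c_*>0$, independent of $K$, such that $J\ge J_{\rm av}+c_*$ for

(a) every controller that satisfies (5) with $z_t=\lambda(x_t)$ for a fixed function $\lambda$;

(b) every $K$-admissible deterministic, time-invariant static state feedback.

*Proof.* Let $S$ be the set of pairs $(x,u)$ that the controller can produce. From each pair, a suitable disturbance leads to any prescribed state. Every cycle through pairs of $S$ has nonnegative total supply. In case (a) this follows by summing the dissipation inequality. In case (b), repeating a negative cycle would violate (2).

By continuity there is $e>0$ such that the cycle of Assumption 4 stays negative when each pair $(x^i,\kappa(x^i))$ is replaced by any $(x,u)$ with $|x-x^i|<e$ and $|u-\kappa(x)|<e$. So for at least one $i$, the set $S$ contains no such pair. Then $a_t\ge ce^2$ whenever $|x_t-x^i|<e$, and (17) and (18) give the claim. ∎

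### 4.3 Exact performance loss with an active average constraint

**Theorem 3.** Let Assumptions 1–4 hold with $\mu>0$, and let $q\in[0,2]$. Then
$$\lim_{K\to\infty}K^{\frac{2n}{n+3q}}\,(J_K-J_{\rm av})=\Lambda,$$
with $\Lambda$ given by (10). For every $\Lambda'>\Lambda$ there are $\psi$ and $\eta$ such that, for all large $K$, the controller of Section 3.1 is $K$-admissible and achieves $J\le J_{\rm av}+\Lambda'K^{-2n/(n+3q)}$.

**Remark 2.** The exponent has a simple interpretation. Keeping the storage within a band of width $R$ costs about $R^{-2}$ per step. With probability about $(R/K)^{n/q}$, the state comes so close to the origin that storage of order $R$ is lost. The value of $R$ in (12) balances the two effects.

Both bounds rely on the following lemma, which follows the averaging method of [13]. Here $Y=(z-k(x))/R$ is defined for an arbitrary controller.

**Lemma 5.** Under the assumptions of Theorem 3, consider a sequence $K\to\infty$ of controllers with storage sequences (5), such that $\langle a\rangle+\langle\omega\rangle=O(R^{-2})$. Along a subsequence, the averaged law of $(Y,x,u)$ converges to a law under which $u=\kappa(x)$ and $(Y,x)\sim\nu\otimes m^*$. Here $\nu$ is a probability measure on the closure of $\mathcal Y$. Moreover, $|x|^2$ is uniformly integrable along this subsequence, and
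$$\liminf R^2\langle\omega\rangle\ge\int U\,d\nu,\tag{20}$$
$$\lim R\langle\varphi(Y)\,b\rangle=\frac v2\int\varphi'\,d\nu\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R).\tag{21}$$

*Proof.* **Moments.** By (8), $|x_t|\le X_t+X_t'$, where
$$X_t=C+C\sum_{j<t}\tau^{t-1-j}|w_j|,\qquad X_t'=C\sum_{j<t}\tau^{t-1-j}|u_j-\kappa(x_j)|.$$
All moments of $X_t$ are bounded independently of $K$. By the Cauchy–Schwarz inequality, $\langle X'^2\rangle\le C\langle a\rangle=O(R^{-2})$. Hence $|x|^2$ is uniformly integrable. Also $u-\kappa(x)\to0$ and $Y-z/R\to0$ in mean.

**Tightness.** For $q=0$ we have $z/R\le\alpha(x)$, so $Y$ is tight. For $q>0$, use $\omega\ge[z+s-K\alpha(x^+)]_+$ and substitute $x^+=(R/K)^{1/q}y$ on $\{|x^+|\le1\}$. The Jacobian is $R^{-3}$, so
$$R^2\,\mathbb E[\omega\,|\,x,u,z]\ge\int_{|x^+|\le1}\Big[\frac{z+s}R-|y|^q\Big]_+\,p(x^+-f(x,u))\,dy.\tag{22}$$
The right side is nondecreasing in $z$. Locally uniformly in $(z/R,x,u)$, it converges to $p(-f(x,u))\,U(z/R)/p_0$. Since $U(Y)\to\infty$ and $R^2\langle\omega\rangle$ is bounded, $Y$ is again tight. Pass to a convergent subsequence.

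**Product form.** We have $Y^+-Y=(\Delta-\omega)/R\to0$ in mean. Let $\varphi_1\ge0$ and $\varphi_2$ be continuous with compact support. The identity $\langle\varphi_1(Y^+)\varphi_2(x^+)\rangle=\langle\varphi_1(Y)\varphi_2(x)\rangle$ shows that
$$\varphi_1(Y)\big(\mathbb E\,\varphi_2(f(x,\kappa(x))+w)-\varphi_2(x)\big)$$
has zero integral under the limit law. The marginal of $x$, weighted by $\varphi_1(Y)$, is thus invariant under $\kappa$, and so is a multiple of $m^*$. This proves the product form.

Since $z\ge0$, the measure $\nu$ is carried by $[0,\infty)$. For $q=0$ it is carried by $[0,1]$, because $z/R\le1$ whenever $|x|<1$, and (20) is trivial. For $q>0$, (20) follows from (22), Fatou's lemma and the definition of $p_0$.

**Proof of (21).** Let $\phi$ be a primitive of $\varphi$, so that $R^2\langle\phi(Y^+)-\phi(Y)\rangle=0$. Replacing $Y^+$ by $Y+\Delta/R$ changes the left side by at most $CR\langle\omega\rangle\to0$. As $\xi$ has zero conditional mean,
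$$R\langle\varphi(Y)b\rangle=\langle\mathcal R\rangle+o(1),\qquad \mathcal R=R^2\big(\phi(Y+\Delta/R)-\phi(Y)-\varphi(Y)\Delta/R\big).$$
The remainder $\mathcal R$ converges in law to $\frac12\varphi'(Y)\,\xi(x,\kappa(x),w)^2$. Since $|\Delta|\le C(1+X^2+|w|^2)+C(X'^2+a)$, we have
$$|\mathcal R|\le C\min\{\Delta^2,R|\Delta|\}\le C(1+X^2+|w|^2)^2+CR(X'^2+a).$$
The first term has bounded moments, and the second has average $O(1/R)$. Hence the averages converge too, and the product form gives (21). ∎

*Proof of Theorem 3: lower bound.* Take any sequence of $K$-admissible controllers along which $R^2(J-J^*)$ has a finite limit. By (18), Lemma 5 applies. For $\varphi\in C_c^\infty(\mathbb R)$,
$$R^2a+R\varphi(Y)b\ge R^2\min_u\Big(a+\frac{\varphi(Y)}Rb\Big).$$
By Lemma 2, the right side is bounded in modulus by $C(1+|x|^2)$. It converges locally uniformly to $-\frac12\varphi(Y)^2\iota(x)$. Averaging and using (21), we get
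$$\liminf R^2\langle a\rangle\ge-\frac v2\int\varphi'\,d\nu-\frac I2\int\varphi^2\,d\nu.$$
Optimising over $\varphi$ and its scalar multiples gives
$$\liminf R^2\langle a\rangle\ge\frac{v^2}{8I}\,\mathcal F(\nu),\qquad \mathcal F(\nu)=\sup_{\int\varphi^2d\nu>0}\frac{(\int\varphi'\,d\nu)^2}{\int\varphi^2\,d\nu}.$$

The quantity $\mathcal F$ is the Fisher information. By [14, Theorem 4.2], if it is finite, then $\nu$ has an absolutely continuous density $\varrho$ and $\mathcal F(\nu)=\int(\varrho'/\varrho)^2\varrho$. Applying the chain rule to $\sqrt{\varrho+e}$ and letting $e\downarrow0$ shows that $\psi=\sqrt\varrho$ belongs to $H^1(\mathbb R)$, with $\mathcal F(\nu)=4\int\psi'^2$. As $\psi$ vanishes outside $\mathcal Y$, it belongs to $H^1_0(\mathcal Y)$. Together with (18) and (20), this gives
$$\lim R^2(J-J^*)\ge\mathcal E(\psi)\ge\Lambda.\qquad∎$$

*Proof of Theorem 3: upper bound.* Fix $\psi$ and $\eta$, and apply the controller of Section 3.1. Put $Q(x)=1+|x|^4$, and let $\mathbf 1_{\rm run}$ and $\mathbf 1_{\rm rec}$ indicate the two phases. Numbered constants depend only on the problem data. The constant $C$ may also depend on $\psi$, and the $O(\cdot)$ terms on $\psi$ and $\eta$.

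**Step 1: a drift inequality for the state.** By (15), during runs $\mathbb E\,W(x^+)^4\le\tau'W(x)^4+C_2$ with $\tau'<1$. Since runs start in $\{|x|\le L\}$, it follows that $\langle Q\mathbf 1_{\rm run}\rangle\le C$.

Choose a ball $\mathbb B$ on which $|g|$ is bounded away from zero. A large multiple of $W^4$ has drift at most $-2Q+C_3$. On the compact set $\{Q\le C_3\}$, the probability of $x^+\in\mathbb B$ is bounded below. Adding a large multiple of $\mathbf 1\{x\notin\mathbb B\}$ therefore gives a function $G$ with $0\le G\le CQ$ such that, during runs,
$$\mathbb E\,G(x^+)-G(x)\le-Q(x)+C_4|g(x)|^2.\tag{23}$$
During runs we also have $\mathbb E\,\Delta^2\le C_5Q(x)$.

**Step 2: a barrier for the storage.** Choose a smooth $\Phi\ge1$ on $(0,\bar Y)$ that equals $D^{-4}$ near both ends. Choose $D_0\le1/2$ so that $\Phi$ and $\psi$ both have their power form on $\{D\le2D_0\}$. Define
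$$\chi=\Phi^{3/2}/R^2,\qquad M=11C_5+2,\qquad \Psi(Y,x)=\Phi(Y)+M\chi(Y)G(x).$$
We claim that during runs, for large $K$ and conditionally on the past,
$$\mathbb E\big[\Psi(\tilde Y,x^+);\ \text{not (E1)}\big]\le\Psi(Y,x)-\chi(Y)Q(x)+CQ(x)/R^2.\tag{24}$$

Outside (E1), the bounds (14) give $|\Delta|/R=O(R^{-9/10})=o(D(Y))$. Thus $\tilde Y\in(0,\bar Y)$ and $\chi(\tilde Y)=(1+o(1))\chi(Y)$. Since $w$ has all moments, $\mathbb E[|\Delta|;\text{(E1)}]=O(R^{-2})$.

Suppose first that $D(Y)\le D_0$. Outside (E1), Taylor's formula gives
$$\Phi(\tilde Y)\le\Phi(Y)+\Phi'(Y)\Delta/R+11\chi(Y)\Delta^2.$$
As $|\Phi'|/R\le4R\chi$, the linear term contributes $-\Phi'b/R+o(\chi)$ to the expectation. In this region $\varepsilon=NvD'/(IRD)$ and $\Phi'=-4D'/D^5$, with $D'=\pm1$. Hence Lemma 2 gives
$$-\frac{\Phi'b}R=\frac{4I}{NvD^4}\,\varepsilon b\le-c_3N\chi|g|^2.$$
We now fix $N\ge\max\{1,MC_4/c_3\}$, which does not depend on the profile. Adding $M\chi$ times (23), we find that the drift of $\Psi$ is at most $(-2+o(1))\chi Q$. This proves (24) in the first case.

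If $D(Y)>D_0$, then $\Phi$ has bounded derivatives near $Y$. Also $\chi\le C/R^2$, and $|b|\le CQ/R$ by Lemma 2. So (24) follows directly from Taylor's formula.

**Step 3: runs rarely end.** By (4), the conditional probability that the cap binds and the run continues is $O(R^{-3})$. On this event (16) holds. As $\Phi$ is increasing near $\bar Y$ and bounded on compact subintervals, we then have $\Psi(Y^+,x^+)\le\Psi(\tilde Y,x^+)+O(1)$.

If (E3) occurs without (E1), then $\Psi(\tilde Y,x^+)\ge R^2$. Let $F_3$ be the frequency of run steps of this kind. Let $F$ be the frequency of all run endings, which equals that of run starts. Each run starts with $\Psi\le C$. Averaging (24) and using the shift invariance of $\langle\Psi\mathbf 1_{\rm run}\rangle$, we obtain
$$\langle\chi Q\mathbf 1_{\rm run}\rangle+R^2F_3\le O(R^{-2})+CF.$$
The moments of $w$ and (4) give $F\le O(R^{-10})+C\eta^dR^{-3}+F_3$. Therefore $F_3=O(R^{-4})$, and
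$$\langle\Phi^{3/2}Q\mathbf 1_{\rm run}\rangle=O(1),\qquad \limsup R^3F\le C\eta^d.\tag{25}$$

**Step 4: recharges are negligible.** At the end of a run, $|x^+|^2\le CR^{1/10}+C|w|^2$. Lemma 3 therefore gives
$$\langle(1+|x|^2)\mathbf 1_{\rm rec}\rangle\le CRF+O(R^{-10}).\tag{26}$$
The same bound holds for $\langle(a+|b|)\mathbf 1_{\rm rec}\rangle$.

Over the last step of a run and the following recharge, the sum of $\omega_t$ telescopes to at most $CR+\gamma^2\sum|w_t|^2$. The contribution of these steps to $\langle\omega\rangle$ thus also obeys the bound (26).

On all other steps, $\omega=[z+s-K\alpha(x^+)]_+$ and $z+s\le R(Y+o(1))$. This discarded storage is zero if $q=0$. If $q>0$, the substitution in (22) shows that $R^2$ times its conditional mean is bounded. It is also at most $p(-f(x,u))U(Y)/p_0+o(1)$, locally uniformly.

**Step 5: the limit.** By Lemma 2, during runs,
$$R^2a+R|b|\le C\,\Phi^{1/2}(1+|x|^2).$$
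By (25), the square of the right side has a bounded average over runs, which gives uniform integrability. Together with Step 4, this shows that $\langle a\rangle+\langle\omega\rangle=O(R^{-2})$. So Lemma 5 applies along any sequence $K\to\infty$. By (25) and (26), the limit $\nu$ is carried by $(0,\bar Y)$.

Lemma 2 and (12) now give, for $\varphi\in C_c^\infty(0,\bar Y)$,
$$R^2\langle a\mathbf 1_{\rm run}\rangle\to\frac{v^2}{2I}\int\Big(\frac{\psi'}\psi\Big)^2d\nu,\qquad R\langle\varphi(Y)b\rangle\to-v\int\varphi\,\frac{\psi'}\psi\,d\nu.$$
Comparing the second limit with (21) yields $\int(\varphi\psi^2)'\psi^{-2}d\nu=0$ for all such $\varphi$. Hence $\psi^{-2}\nu$ has zero distributional derivative, and $\nu=\psi^2dY$. By (18), (25) and Step 4,
$$\limsup R^2(J-J^*)\le\mathcal E(\psi)+C\eta^d.$$

It remains to choose the profile. By taking absolute values, cutting off and mollifying, $\Lambda$ is approached by nonnegative functions in $C_c^\infty(\mathcal Y)$. Take such a function, and choose $\bar Y\in\mathcal Y$ to the right of its support. Add a small multiple of any profile on $(0,\bar Y)$ and normalise. The result is a profile whose energy is arbitrarily close to $\Lambda$. Finally, choose $\eta$ small. ∎

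### 4.4 Performance loss with an inactive average constraint

**Theorem 4.** Let Assumptions 1–4 hold with $\beta>0$. If $q\in(0,2]$, then for all large $K$,
$$c\,K^{-n/q}\le J_K-J_{\rm av}\le C\,K^{-n/q}.$$
If $q=0$, then $J_K-J_{\rm av}=O(K^{-r})$ for every $r>0$.

*Proof.* Since $\alpha$ is largest for $q=0$, the last claim follows from the first by taking $q$ small. So let $q>0$.

**Lower bound.** Move from the origin to $x^1$ and repeat the cycle of Assumption 4. This gives states $y^0=0,y^1,\dots,y^{l'}$ along which $\kappa$ has total supply below $-2$. For some $e>0$, the supply stays below $-1$ if all states are within $e$ of the $y^i$ and all inputs satisfy $|u-\kappa(x)|<e$.

Suppose that $K\alpha(x_t)\le1$, so that $|x_t|<e$ for large $K$. By (2), the closed loop cannot follow such a perturbed path from time $t$. As long as it has followed the path and $|u-\kappa(x)|<e$, the next ball is reached with conditional probability at least $c$. Hence, with conditional probability at least $c^{l'}$, one of the next $l'$ inputs has $|u-\kappa(x)|\ge e$. By (17), the event $K\alpha(x)\le1$ has frequency at least $cK^{-d}$. Therefore $\langle a\rangle\ge cK^{-d}$, and (18) applies.

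**Upper bound.** Let a run apply $\kappa$ until $\kappa(x_t)$ is unsafe or $t=T$. On the uninterrupted closed loop under $\kappa$, define
$$Z_j=\sup_{t\ge j}\Big((C_0+1)|x_t|^2+C_0|\kappa(x_t)|^2-\sum_{i=j}^{t-1}s_i\Big).$$
By (8), (9) and Burkholder's inequality, the bracket equals $-\beta(t-j)+A_t$, where the conditional $L^r$ norm of $A_t$ given $x_j$ is at most $C(r)\sqrt{t-j+1}\,(1+|x_j|^2)$ for every $r\ge2$. For $t>j$,
$$[A_t-\beta(t-j)]_+^r\le\frac{|A_t|^{2r+4}}{(\beta(t-j))^{r+4}},$$
and the conditional means of these terms are summable in $t$. Hence every conditional moment of $Z_j$ is bounded by a polynomial in $|x_j|$.

For $j\ge1$, the state $x_j$ has a bounded density and bounded moments. Markov's inequality with $r>d$ gives
$$\mathbb E\big[(1+Z_j)\mathbf 1\{Z_j>K\alpha(x_j)\}\big]\le CK^{-r}+C\int_{|x|\le1}\min\{1,(K|x|^q)^{-r}\}\,dx\le CK^{-d}.\tag{27}$$

Unrolling (6) shows that $\kappa(x_t)$ can be unsafe only if $Z_0>B+|x_t|^2$, or $Z_j>K\alpha(x_j)+|x_t|^2$ for some $1\le j\le t$. Fix $B$ so that, for all $|x_0|\le L$, the first input is safe and $\mathbb P(Z_0>B)\le1/4$. Take $T=\lfloor cK^d\rfloor$ with $c$ small. Then (27) gives $\mathbb E\zeta\ge T/2$ and
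$$\mathbb E|x_\zeta|^2\le\mathbb E|x_T|^2+\mathbb EZ_0+CTK^{-d}\le C.$$
Since $\mu=0$ and $a=0$ during the run,
$$\mathbb E\sum_{t<\zeta}(\ell_t-J^*)=h(x_0)-\mathbb E\,h(x_\zeta)\le C.$$
So (19) holds with $\hat J=J^*+C/T$, and Lemma 4 completes the proof. ∎

## 5 Examples

### 5.1 A non-dissipative cost

Consider
$$x^+=u+w,\qquad w\sim\mathcal N(0,1),\qquad \ell=xu,\qquad\rho=x^2+u^2,\qquad\gamma^2=5/3.$$
The best steady-state of the undisturbed system is the origin, with cost zero. The orbit $x=\pm1$, $u=-x$ has average cost $-1$, so standard dissipativity fails.

Assumption 2 holds with $\kappa_f=0$, $V=x^2$ and $\delta=2/3$. Assumption 3 holds with
$$\kappa=-\tfrac x2,\qquad\mu=\tfrac58,\qquad h=\tfrac38x^2,\qquad k=\tfrac53x^2,\qquad J^*=-\tfrac23,$$
for which $a=(u+x/2)^2$ and $b=\frac83u^2-\frac23x^2$. Each step of the cycle $1,-1$ has supply $-5/6$, which verifies Assumption 4. Furthermore,
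$$m^*=\mathcal N(0,\tfrac43),\qquad I=\tfrac{128}{27},\qquad v=\tfrac{100}{27},\qquad \frac{v^2}{2I}=\tfrac{625}{432},\qquad p_0=\sqrt{\tfrac3{8\pi}}.$$

Theorem 3 gives the following losses. For $q=1$, the operator is a harmonic oscillator on the half-line.

| $q$ | Guarantee | $J_K+\frac23$ as $K\to\infty$ |
|---|---|---|
| $0$ | convergence | $\frac{625\pi^2}{432}K^{-2}\approx14.3\,K^{-2}$ |
| $1$ | asymptotic stability | $3\sqrt{\frac{625}{432}\mu p_0}\;K^{-1/2}\approx1.68\,K^{-1/2}$ |
| $2$ | exponential stability | $\Lambda K^{-2/7}$, with $U=\frac43p_0Y^{3/2}$ in (10) |

For comparison, the feedback $u=-\phi x$ with $0\le\phi<1$ has squared gain $(1+\phi^2)/(1-\phi)^2$ and average cost $-\phi/(1-\phi^2)$. The best choice that meets the gain has cost $-1/\sqrt{21}\approx-0.218$. For large $K$, a varying storage parameter earns about three times this profit with the same worst-case gain.

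### 5.2 Linear quadratic regulation

Let $f$ be linear, let $w$ have zero mean, and let $\ell=\rho$ be a positive definite quadratic form. Suppose that some stabilising linear state feedback has $H_\infty$ norm below $\gamma$, while the linear quadratic regulator has norm above $\gamma$. This is the regime in which mixed $H_2/H_\infty$ design is nontrivial.

Assumption 2 follows from the bounded real lemma. Assumption 3 holds with $\mu=0$, with $\kappa$ the regulator and with $h=k$ its value function. Here $\beta>0$, because the regulator costs no more than $\kappa_f$. Assumption 4 follows by taking a periodic disturbance at a frequency, commensurate with $2\pi$, where the gain exceeds $\gamma$.

By Theorem 4 with $q=2$, the least excess over the regulator's cost that is compatible with (2) has order $K^{-n/2}$. By Theorem 2, the excess of every fixed storage function, quadratic or not, is bounded below by a positive constant.

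## 6 Conclusion

For unconstrained Lipschitz plants with additive noise and a strictly achievable gain, a varying storage parameter reduces the price of a worst-case dissipation inequality to that of an average constraint as the parameter set grows. When the average-constrained optimum is regular and violates the gain, fixed storage functions cannot do this. With an active constraint, the remaining loss was determined together with its constant. It decays as $K^{-2}$ when only convergence is enforced, and as $K^{-2n/(n+3q)}$ when the storage vanishes to order $q$ at the steady-state.

The exact rates rely on Assumption 3, which we verified only for linear plants with quadratic costs, and the controller that attains them needs the functions $h$ and $k$. Hard constraints, degenerate noise and designs without these terminal ingredients are not covered.
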